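# ARCWISE CONNECTEDNESS AND THE CONVERSE OF THE FRITZ JOHN CRITERIA IN SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Fritz John criteria given by the Clarke tangent cone to the epigraph of a set-valued problem are sufficient, at all points of the epigraph. The variable ranges over a Banach space, the ordering cones have interior points, and the epigraph is closed and pseudo-Lipschitz. We prove that all multipliers, including asymptotic ones, are global Lagrange multipliers if and only if the data are cone-arcwise connected in a regular sense. The asymptotic multipliers and the growth of the arcs are measured by a weight $\omega$, and the equivalence holds for all such problems exactly when $\int_0^\infty dt/\omega(t)=\infty$. No compactness is assumed. A parallel characterization is given for weak minimality. Under a Palais–Smale condition, ordinary multipliers suffice and the growth bound can be omitted.

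2020 *Mathematics subject classification*: primary 49J53, 90C46; secondary 90C26.

*Keywords and phrases*: set-valued optimization, Clarke epiderivative, Fritz John criteria, cone-arcwise connectedness, invexity.

## 1. Introduction

Set-valued optimization problems arise whenever a decision determines a set of outcomes rather than a single one. Their optimality criteria are usually expressed through tangent cones. Corley [6] worked with tangent cones to the graph, and Sach and Craven [17] with the Clarke tangent cone to the epigraph. Jahn and Rauh [11] defined the contingent epiderivative, for which Götz and Jahn [10] proved a multiplier rule under convexity. Multiplier rules in terms of coderivatives were given by Zheng and Ng [19].

Lalitha, Dutta and Govil [12, Theorem 3.1] proved, without convexity, that weak minimizers satisfy Fritz John criteria in terms of the Clarke epiderivative. For the reverse implication they introduced cone-arcwise connected set-valued maps, extending a scalar notion studied by Avriel and Zang [2]. Their sufficiency theorem [12, Theorem 4.4] uses the contingent epiderivative, so it does not reverse their necessity theorem. Later work, such as that of Das [8], varies the definition of arcwise connectedness but keeps it as a hypothesis. Two questions remain: for which maps are the Clarke criteria sufficient, and must such maps be arcwise connected?

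For differentiable programs, Craven and Glover [7] and Martin [13] characterized sufficiency by invexity. This is a condition on the derivative at each point, and it does not by itself produce arcs; see Pini [14]. The closest global results known to us concern one real function and assume compactness. Pucci and Serrin [15] showed that, under the Palais–Smale condition, a $C^1$ function whose critical points are all local minimizers has a connected set of minimizers. Thoma, Shen and He [18] recently proved that an invex $C^1$ function on $\mathbb R^n$ which is increasing at infinity has connected sublevel sets. Bjorndahl and Karshon [3] constructed arcs over line segments for proper maps into $\mathbb R^n$, assuming that such arcs exist locally and that the map is locally open onto its image.

We answer both questions for maps on Banach spaces with closed pseudo-Lipschitz epigraphs and solid ordering cones. Sufficiency is required at every point of the epigraph, and hence for every right-hand side of the constraint. When there is no compactness, it is also required of asymptotic multipliers. Our arcs may depend on the values chosen at their ends, and they terminate at interior points of the epigraph.

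Section 2 fixes the notation and describes the epigraph by a real function. Section 3 extends the necessary criteria to values that need not be attained. It also shows that, if asymptotic multipliers occur only at optimal values, the interior of the epigraph is a topological product. Section 4 contains the main result, Theorem 4.2, which identifies sufficiency with regular arcwise connectedness of prescribed growth. We then show that the condition on the growth is exact, and give examples on the remaining restrictions.

## 2. Preliminaries

Let $X$ be a real Banach space and let $Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subseteq Z$ be closed convex cones with nonempty interiors, with $C\ne Y$. For maps $F:X\to2^Y$ and $G:X\to2^Z$ with nonempty values, consider the problem

$$\text{(P)}\qquad \text{W Min }F(x)\quad\text{subject to}\quad G(x)\cap(-D)\ne\emptyset ,$$

with feasible set $A$. The choice $Z=\{0\}$ gives an unconstrained problem. Put $W=Y\times Z$, $K=C\times D$ and $\Phi(x)=F(x)\times G(x)$. The dual cone of $K$ is $K^*=C^*\times D^*$. Define

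$$E=\{(x,w):w\in\Phi(x)+K\},\qquad E^\circ=\{(x,w):w\in\Phi(x)+\operatorname{int}K\},$$

$$M=\Phi(X)+K,\qquad \Omega=\Phi(X)+\operatorname{int}K .$$

Then $\Omega=\operatorname{int}M$ and $M\subseteq\operatorname{cl}\Omega$. The letter $p$ always stands for a pair $(x,w)$.

A point $(x^*,y^*,z^*)\in E$ with $z^*\in-D$ is a *weak minimizer* of (P) if $F(A)\cap(y^*-\operatorname{int}C)=\emptyset$. For points of the graph of $\Phi$ this is the notion used in [12]. The relation $(y,b)\notin\Omega$ says that no $x$ with $G(x)\cap(b-\operatorname{int}D)\neq\emptyset$ has a value in $y-\operatorname{int}C$. Accordingly, we call the boundary points of $M$ *weakly infimal values*.

The *Clarke tangent cone* $T_c(E,p)$ consists of those $d$ with the following property: whenever $p_n\to p$ in $E$ and $t_n\downarrow0$, there are $d_n\to d$ with $p_n+t_nd_n\in E$. It is a closed convex cone.

We shall use the following hypothesis, in which $B$ is the closed unit ball of $W$.

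**(L)** The set $E$ is closed, and $\Phi(x)+K\ne W$ for every $x$. For each $(x,w)\in E$ there are neighbourhoods $U$ of $x$ and $U'$ of $w$, and a constant $L$, such that

$$(\Phi(x_1)+K)\cap U'\subseteq\Phi(x_2)+K+L\|x_1-x_2\|B\qquad(x_1,x_2\in U).$$

The last requirement is the pseudo-Lipschitz property of Aubin [1]. Hypothesis (L) holds, for example, if $F$ and $G$ have compact values and are locally Lipschitz in the Hausdorff metric.

Fix $e\in W$ with $e+B\subseteq K$. Following the scalarization of Gerth and Weidner [9], put

$$g(x,w)=\inf\{t\in\mathbb R:(x,w+te)\in E\},\qquad m(w)=\inf_{x\in X}g(x,w).$$

LEMMA 2.1. *Assume* (L). *Then $g$ is finite and locally Lipschitz, and for $t\in\mathbb R$ and $k\in K$,*

$$g(x,w+te)=g(x,w)-t,\quad g(x,w+k)\le g(x,w),\quad |g(x,w)-g(x,w')|\le\|w-w'\|. \tag{1}$$

*The function $m$ is either identically $-\infty$ or Lipschitz. Moreover $E=\{g\le0\}$, $E^\circ=\{g<0\}$ and $\Omega=\{m<0\}$, and the boundary of $M$ is $\{m=0\}$.*

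PROOF. The relations (1) follow from the definition and the inclusion $\|w-w'\|e+w'-w\in K$. We have $g<\infty$ because $\Phi(x)\ne\emptyset$, and $g>-\infty$ because $\Phi(x)+K\neq W$. The assertions about $m$ and the four sets follow from (1) and the closedness of $E$. The sublevel sets of $g$ are translates of $E$, so $g$ is lower semicontinuous.

Given $(x_0,w_0)$, put $w_1=w_0+g(x_0,w_0)e$ and apply (L) at $(x_0,w_1)$. This gives $g(x,w_1)\le L\|x-x_0\|$ for $x\in U$, so $g$ is continuous at $(x_0,w_0)$. For $(x_1,w)$ near $(x_0,w_0)$, the point $w+g(x_1,w)e$ therefore lies in $(\Phi(x_1)+K)\cap U'$. Hence $g(x_2,w)\le g(x_1,w)+L\|x_1-x_2\|$ for $x_2\in U$. Together with (1), this proves that $g$ is locally Lipschitz. $\square$

The Clarke derivative

$$g^\circ(p;d)=\limsup_{q\to p,\ t\downarrow0}\frac{g(q+td)-g(q)}{t}$$

is sublinear in $d$ and upper semicontinuous in $(p,d)$ [5, Proposition 2.1.1]. We write $g^\circ(p;u,v)$ when $d=(u,v)$. As a function of $(u,v)$ it satisfies the relations (1), and it is unchanged when $p$ is replaced by $p+(0,te)$.

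LEMMA 2.2. *Assume* (L). *If $g(p)<0$ then $T_c(E,p)=X\times W$. If $g(p)=0$ then $T_c(E,p)=\{d:g^\circ(p;d)\le0\}$.*

PROOF. In the first case $p$ is interior to $E$. Let $g(p)=0$ and $g^\circ(p;d)\le0$. If $p_n\to p$ in $E$ and $t_n\downarrow0$, then $g(p_n+t_nd)\le t_n\varepsilon_n$ for some $\varepsilon_n\to0$. Thus $p_n+t_n(d+(0,\varepsilon_ne))\in E$, and $d\in T_c(E,p)$.

Conversely, let $d\in T_c(E,p)$, $q_n\to p$ and $t_n\downarrow0$. The points $q_n+(0,g(q_n)e)$ lie in $E$ and tend to $p$. Hence there are $d_n\to d$ with $g(q_n+t_nd_n)\le g(q_n)$. Since $g$ is locally Lipschitz, $g^\circ(p;d)\le0$. $\square$

## 3. Necessary optimality criteria

We begin with a form of the Fritz John criteria which does not require an epiderivative to exist.

DEFINITION 3.1. A *multiplier* at $p\in E$ is a nonzero $\lambda=(\varphi,\psi)\in K^*$ such that $\lambda(v)\ge0$ for all $(u,v)\in T_c(E,p)$.

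When the Clarke epiderivative $D_c\Phi(p)$ of [12] exists, its epigraph is $T_c(E,p)$. The condition then says that $\lambda$ is nonnegative on $D_c\Phi(p)(X)$. The next theorem is essentially [12, Theorem 3.1]; see also [6, 17]. We include its short proof.

THEOREM 3.1. *At a weak minimizer $p^*=(x^*,y^*,z^*)$ of* (P) *there is a multiplier $(\varphi,\psi)$ with $\psi(z^*)=0$.*

PROOF. Suppose that $(u,v)\in T_c(E,p^*)$ and $v+(0,z^*)\in-\operatorname{int}K$. Take $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$ with $p^*+t_n(u_n,v_n)\in E$. For large $n$,

$$(y^*,z^*)+t_nv_n=(y^*,(1-t_n)z^*)+t_n(v_n+(0,z^*))\in(y^*,0)-\operatorname{int}K .$$

Then $(y^*,0)\in\Omega$, contrary to weak minimality. We may therefore separate the convex set $\{v+(0,z^*):(u,v)\in T_c(E,p^*)\}$ from $-\operatorname{int}K$. This gives a nonzero $\lambda=(\varphi,\psi)\in K^*$ with $\lambda(v)+\psi(z^*)\ge0$ on $T_c(E,p^*)$. Taking $v=0$ and using $z^*\in-D$, we get $\psi(z^*)=0$. $\square$

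Without compactness, multipliers along divergent sequences must also be considered. A *weight* is a continuous nondecreasing function $\omega:[0,\infty)\to[1,\infty)$, and we write $\omega_x=\omega(\|x\|)$. A weight is *admissible* if

$$\int_0^\infty\frac{dt}{\omega(t)}=\infty .$$

Examples are $\omega(t)=1$ and $\omega(t)=1+t$. Such weights were used in Palais–Smale conditions by Zhong [20].

DEFINITION 3.2. Fix a weight $\omega$ and let $\varepsilon\ge0$. An *$\varepsilon$-multiplier* at $p\in E$ is a $\lambda\in K^*$ with $\lambda(e)=1$ and

$$\lambda(v)\ge-\varepsilon\|u\|/\omega_x\qquad\text{for all }(u,v)\in T_c(E,p).$$

An *asymptotic multiplier* at $w\in W$ is a weak\* cluster point of a sequence of $\varepsilon_n$-multipliers at points $(x_n,w_n)\in E$, where $\varepsilon_n\to0$ and $w_n\to w$. The set of asymptotic multipliers at $w$ is denoted by $\Lambda(w)$.

Every $\varepsilon$-multiplier has norm at most one, since $e+B\subseteq K$. Cluster points therefore exist, lie in $K^*$ and take the value $1$ at $e$. A multiplier at $(x,w)$ belongs to $\Lambda(w)$ after scaling. Also $\Lambda(w)=\emptyset$ for $w\notin\operatorname{cl}M$.

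REMARK 3.1. Suppose that $\Phi$ is single-valued and continuous, and let $k\in K$. Points of $E$ converging to $p=(x,\Phi(x)+k)$ have the form $(x_n,\Phi(x_n)+k_n)$ with $k_n\to k$ in $K$. It follows that $T_c(E,p)$ contains $(0,-k)$ and $T_c(E,(x,\Phi(x)))$. An $\varepsilon$-multiplier at $p$ thus vanishes at $k$ and is an $\varepsilon$-multiplier at the graph point $(x,\Phi(x))$.

LEMMA 3.1. *Assume* (L). *There is no $\varepsilon$-multiplier at a point where $g<0$. If $g(p)=0$, the following hold.*

(i) *A functional $\lambda\in W^*$ is an $\varepsilon$-multiplier at $p$ if and only if*

$$-\lambda(v)\le g^\circ(p;u,v)+\varepsilon\|u\|/\omega_x\qquad\text{for all }(u,v). \tag{2}$$

(ii) *If $g^\circ(p;u,v_0)+\varepsilon\|u\|/\omega_x\ge0$ for all $u\in X$, then there is an $\varepsilon$-multiplier $\lambda$ at $p$ with $\lambda(v_0)\le0$.*

PROOF. The first assertion follows from Lemma 2.2.

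(i) By Lemma 2.2, $(u,v+g^\circ(p;u,v)e)\in T_c(E,p)$, so an $\varepsilon$-multiplier satisfies (2). Conversely, (2) with $u=0$ gives $\lambda\in K^*$ and $\lambda(e)=1$. Lemma 2.2 gives the inequality on $T_c(E,p)$.

(ii) Let $q(v)$ be the infimum over $u$ of the right side of (2). Then $-\|v-v_0\|\le q(v)\le\|v\|$, so $q$ is finite and sublinear. By the Hahn–Banach theorem there is a linear functional $-\lambda\le q$ with $-\lambda(v_0)=q(v_0)\ge0$. It is continuous and satisfies (2). $\square$

The next lemma is a parametric version of the pseudo-gradient construction for locally Lipschitz functions; compare Chang [4].

LEMMA 3.2. *Assume* (L) *and let $\omega$ be admissible. There are an open set $O\subseteq X\times W$, a locally Lipschitz map $V:O\to X$, and a function $r\geq 0$ on $X\times W$ which is positive exactly on $O$, with the following properties.*

(i) *If $g(x_n,w)\to t$ and $r(x_n,w)\to0$, then $\Lambda(w+te)\ne\emptyset$.*

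(ii) *Let $W_1\subseteq W$, and let $\chi:X\times W_1\to[0,1]$ be locally Lipschitz with support in $O$. Then the system $\dot x=(\chi V)(x,w)$, $\dot w=0$ has a continuous flow $\sigma_t$ on $X\times W_1$, defined for all real $t$. For each $p$ and almost every $t$,*

$$\frac{d}{dt}\,g(\sigma_tp)\le-(\chi r)(\sigma_tp).$$

PROOF. Put

$$s(p)=\sup\{-g^\circ(p;u,0):\|u\|\le\omega_x\},\qquad \hat w(p)=w+g(p)e,\qquad O=\{s>0\}.$$

For $p\in O$ there are a vector $u_p$ and an open neighbourhood $U_p$ of $p$ such that every $q=(\xi,\eta)\in U_p$ satisfies

$$\|u_p\|<\omega_\xi,\qquad g^\circ(q;u_p,0)<-s(p)/2,\qquad\|\hat w(q)-\hat w(p)\|<s(p).$$

In particular $U_p\subseteq O$, so $O$ is open. Take a locally finite, locally Lipschitz partition of unity $(\beta_i)$ on $O$, with $\beta_i$ supported in $U_{p_i}$. Define $V=\sum\beta_iu_{p_i}$. Put $r(q)=-g^\circ(q;V(q),0)$ on $O$ and $r=0$ elsewhere. On $O$ we have $\|V(x,w)\|\le\omega_x$ and, by sublinearity, $r\ge\frac12\sum\beta_is(p_i)>0$.

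(i) For every $q$ there is a $p$ with $s(p)\le2r(q)$ and $\|\hat w(p)-\hat w(q)\|\le2r(q)$. Indeed, if $q\notin O$ we take $p=q$. If $q\in O$ we take the $p_i$ with $\beta_i(q)>0$ for which $s(p_i)$ is least. Lemma 3.1(ii), with $v_0=0$, gives an $s(p)$-multiplier at $(x,\hat w(p))$. Apply this to $q=(x_n,w)$, for which $\hat w(q)\to w+te$.

(ii) The field $\chi V$, extended by zero, is locally Lipschitz. Along a solution $\|\dot x\|\le\omega(\|x\|)$, and so

$$\Big|\int_{\|x(0)\|}^{\|x(t)\|}\frac{d\tau}{\omega(\tau)}\Big|\le|t| .$$

By admissibility, $x$ and hence $\dot x$ are bounded on bounded time intervals. Since $X$ is complete, solutions exist for all time. They depend continuously on the initial point and on $w$. Finally, $t\mapsto g(\sigma_tp)$ is locally Lipschitz, and its derivative is at most $g^\circ(\sigma_tp;\dot x(t),0)$ wherever it exists. $\square$

We can now state a necessary criterion for values that need not be attained.

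THEOREM 3.2. *Assume* (L) *and let $\omega$ be admissible. Then $\Lambda(w)\ne\emptyset$ for every weakly infimal value $w$.*

PROOF. We have $\inf_xg(x,w)=0$. Suppose that $\Lambda(w)=\emptyset$. By Lemma 3.2(i) there are $b,\rho>0$ such that $r(x,w)\ge\rho$ whenever $g(x,w)\le b$. Apply Lemma 3.2(ii) with $W_1=\{w\}$ and $\chi=\min\{1,2(b-g)^+/b\}$. Along an orbit starting where $g<b/2$, the function $g$ decreases at rate at least $\rho$ for all $t\geq0$. This is impossible, since $g(\cdot,w)\ge0$. $\square$

The next theorem describes the epigraph when this criterion holds at no other value.

THEOREM 3.3. *Assume* (L), *let $\omega$ be admissible, and suppose that $\Lambda(w)=\emptyset$ for all $w\in\Omega$. Then there is a homeomorphism $\Theta:X\times\Omega\to E^\circ$ which preserves the second coordinate.*

PROOF. For $w\in\Omega$ put $\mu(w)=\frac12\max\{m(w),-1\}$. This function is Lipschitz, and $m<\mu<0$. If $t>m(w)$ then $w+te\in\Omega$. Lemma 3.2(i) therefore gives

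$$\inf\{r(x,w):a\le g(x,w)\le b\}>0\qquad\text{whenever }m(w)<a\le b<\infty . \tag{3}$$

In particular, the function $\chi=\min\{1,(g-\mu)^+\}$ on $X\times\Omega$ has its support in $O$. Let $\sigma_t$ be the corresponding flow, and put

$$N=\{p\in X\times\Omega:g(p)>\mu(w)\}.$$

Points of $X\times\Omega$ outside $N$ lie in $E^\circ$ and are fixed by the flow, so $N$ is invariant.

By (3), $g$ decreases strictly along each orbit in $N$. Its rate of decrease is bounded away from zero while $g$ stays in a compact subinterval of $(\mu(w),\infty)$. Hence for each $p\in N$ there is exactly one real number $\tau(p)$ with $g(\sigma_{\tau(p)}p)=0$. For $\delta>0$, the inequalities

$$g(\sigma_{\tau(p)-\delta}\,q)>0>g(\sigma_{\tau(p)+\delta}\,q)$$

hold for all $q$ near $p$, so $\tau$ is continuous. Also $\tau(\sigma_tp)=\tau(p)-t$, and $\tau(p)$ has the same sign as $g(p)$.

Define a homeomorphism $\vartheta:\mathbb R\to(-\infty,0)$ by $\vartheta(t)=t$ for $t\le-1$ and $\vartheta(t)=-1/(t+2)$ for $t\ge-1$. Put

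$$\Theta(p)=\sigma_{\tau(p)-\vartheta(\tau(p))}\,p\quad(p\in N),\qquad\Theta(p)=p\quad(p\notin N).$$

On $N$ we have $\tau\circ\Theta=\vartheta\circ\tau$. Thus $\Theta$ maps each orbit in $N$ bijectively onto its part in $E^\circ$. It is therefore a bijection of $X\times\Omega$ onto $E^\circ$, whose inverse is given by the same formula with $\vartheta^{-1}$ in place of $\vartheta$.

Both maps are continuous at points of the open set $N$. Both are the identity outside $\{p:g(\sigma_{-1}p)\ge0\}$, which is closed in $X\times\Omega$ and contained in $N$. Hence both are continuous. $\square$

REMARK 3.2. For a smooth real function, Theorem 3.2 is the known existence of weighted Palais–Smale minimizing sequences [20]. Theorem 3.3 is in the spirit of Rabier's theorem [16] that smooth maps are fibrations away from their critical and asymptotic critical values. Here the map is set-valued and nonsmooth, and the order structure identifies the fibre: every nonempty set $\{x:w\in\Phi(x)+\operatorname{int}K\}$ is homeomorphic to $X$.

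## 4. Sufficient optimality criteria

In [12], $\Phi$ is called $K$-arcwise connected on $X$ if any $x_0,x_1$ are joined by a continuous arc $H$ with

$$(1-\alpha)\Phi(x_0)+\alpha\Phi(x_1)\subseteq\Phi(H(\alpha))+K\qquad(0\le\alpha\le1).$$

The sufficiency theorem there also uses the existence of $H'(0+)$. The Clarke cone involves neighbouring points, so we need a corresponding condition on a family of arcs.

DEFINITION 4.1. Let $p'=(x',w')\in E^\circ$, let $W_0\subseteq W$ be open, and put $P=E\cap(X\times W_0)$. A *regular family of arcs over $W_0$ ending at $p'$* is a continuous map $H:P\times[0,1]\to X$ such that

$$H(p,0)=x,\qquad H(p,1)=x',\qquad\big(H(p,\alpha),(1-\alpha)w+\alpha w'\big)\in E,$$

and such that the limit

$$H'(p^*)=\lim_{p\to p^*,\ \alpha\downarrow0}\frac{H(p,\alpha)-x}{\alpha}$$

exists for each $p^*\in P$. The family has *growth $\omega$* if $\|H'(p)\|\le R(w)\,\omega_x$ for some continuous function $R$ on $W_0$.

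The map $\Phi$ is *regularly $K$-arcwise connected* if, for each $p'\in E^\circ$, there is a regular family over $W_0=W$ ending at $p'$. It is *regularly $K$-arcwise pseudoconnected* if there is such a family over $W_0=w'+\operatorname{int}K$. We add the words *with growth $\omega$* if the families can be chosen with that growth.

Every $K$-convex map is regularly $K$-arcwise connected with growth $1+t$, as one sees by taking $H(p,\alpha)=(1-\alpha)x+\alpha x'$. The following example shows that differentiability of each single arc does not make the Clarke criteria sufficient.

EXAMPLE 4.1. Let $X=W=\mathbb R$ and $K=\mathbb R_+$, and put

$$\theta(x)=\int_0^x\big(1+t^2+\cos(1/t)\big)\,dt,\qquad\Phi(x)=|\theta(x)+1| .$$

The function $\theta$ is a locally Lipschitz bijection of $\mathbb R$ with a positive derivative at every point; in particular $\theta'(0)=1$. Thus $\Phi$ is $K$-arcwise connected along the differentiable arcs $\theta^{-1}((1-\alpha)\theta(x_0)+\alpha\theta(x_1))$. Its Clarke epiderivative at $(0,1)$ is $u\mapsto\max\{0,2u\}$. Hence there is a multiplier at $(0,1)$, although $\min\Phi=0$.

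The next theorem and its corollary give the elementary half of the characterization.

THEOREM 4.1. *For a regular family of arcs ending at $(x',w')$,*

$$(H'(p),\,w'-w)\in T_c(E,p)\qquad(p\in P). \tag{4}$$

*Consequently, let $\lambda$ be a multiplier at $p\in E$. If $\Phi$ is regularly $K$-arcwise pseudoconnected, then $w$ is weakly infimal. If $\Phi$ is regularly $K$-arcwise connected, then $\lambda(w)=\inf\lambda(M)$.*

PROOF. Let $p_n\to p$ in $E$ and $t_n\downarrow0$. For large $n$ we have $p_n\in P$ and $t_n\le1$. The vectors

$$d_n=\big((H(p_n,t_n)-x_n)/t_n,\ w'-w_n\big)$$

satisfy $p_n+t_nd_n\in E$ and tend to $(H'(p),w'-w)$. This proves (4).

In the pseudoconnected case, suppose that $w\in\Omega$. Choose $t>0$ with $w'=w-te\in\Omega$. Then (4) gives $-t\lambda(e)\ge0$, which is false. In the connected case, (4) gives $\lambda(w')\ge\lambda(w)$ for all $w'\in\Omega$, and hence for all $w'\in M$. $\square$

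COROLLARY 4.1. *Let $p^*=(x^*,y^*,z^*)\in E$ with $z^*\in-D$, and put $A_0=\{x:G(x)\cap(-\operatorname{int}D)\ne\emptyset\}$.*

(a) *Suppose that* (L) *holds, that $\Phi$ is regularly $K$-arcwise pseudoconnected, and that $A_0$ is dense in $A$. Then $p^*$ is a weak minimizer if and only if there is a multiplier at $(x^*,y^*,0)$.*

(b) *Suppose that $\Phi$ is regularly $K$-arcwise connected and $A_0\ne\emptyset$. Then $p^*$ is a weak minimizer if and only if there is a multiplier $(\varphi,\psi)$ at $p^*$ with $\psi(z^*)=0$.*

PROOF. Necessity follows from Theorem 3.1, applied in (a) to $(x^*,y^*,0)$.

(a) A multiplier at $(x^*,y^*,0)$ gives $(y^*,0)\notin\Omega$. The set $\{x:y^*\in F(x)+\operatorname{int}C\}$ thus misses $A_0$. It is open because $E^\circ$ is open, so it misses $A$.

(b) By Theorem 4.1, $\varphi(y)+\psi(z)\ge\varphi(y^*)$ for all $(y,z)\in\Phi(X)$. Since $A_0\neq\emptyset$, this forces $\varphi\ne0$. For $y\in F(A)$ it gives $\varphi(y)\ge\varphi(y^*)$, so $y\notin y^*-\operatorname{int}C$. $\square$

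REMARK 4.1. A condition ensuring $\varphi\neq0$ is also needed in [12, Theorem 4.4]. For $F(x)=\{x\}$ and $G(x)=\{0\}$ on $\mathbb R$, with $C=D=\mathbb R_+$, the pair $(0,1)$ satisfies the criteria at every point, but there is no weak minimizer.

Our main theorem shows that the arcs are forced by the sufficiency of the criteria.

THEOREM 4.2. *Assume* (L) *and let $\omega$ be an admissible weight.*

(a) *The values $w$ with $\Lambda(w)\neq\emptyset$ are exactly the weakly infimal values if and only if $\Phi$ is regularly $K$-arcwise pseudoconnected with growth $\omega$.*

(b) *The equality $\lambda(w)=\inf\lambda(M)$ holds for all $w\in W$ and $\lambda\in\Lambda(w)$ if and only if $\Phi$ is regularly $K$-arcwise connected with growth $\omega$.*

PROOF. By Theorem 3.2, the first condition in (a) is equivalent to $\Lambda(w)=\emptyset$ for all $w\in\Omega$.

Suppose first that there is a regular family of growth $\omega$ over $W_0$, ending at $(x',w')$. Let $w\in W_0$, and let $\lambda\in\Lambda(w)$ arise from $\varepsilon_n$-multipliers $\lambda_n$ at $(x_n,w_n)$. By (4), $\lambda_n(w'-w_n)\ge-\varepsilon_nR(w_n)$ for large $n$. Since $\|\lambda_n\|\le1$, we get $\lambda(w'-w)\ge0$. Both "if" statements now follow as in Theorem 4.1, on noting that $w\in\operatorname{cl}M$.

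We prove the two converses together. In either case $\Lambda$ is empty on $\Omega$; in case (b) this holds because a nonzero linear functional has no minimum on an open set. Let $\Theta$ be the homeomorphism of Theorem 3.3. Fix $p'=(x',w')\in E^\circ$. Put $W_0=w'+\operatorname{int}K$ in case (a) and $W_0=W$ in case (b). Write $P=E\cap(X\times W_0)$ and $w_\alpha=(1-\alpha)w+\alpha w'$.

*Step 1.* We claim that

$$w_\alpha\in\Omega\qquad(w\in M\cap W_0,\ 0<\alpha\le1), \tag{5}$$

$$\lambda(w'-w)>0\qquad(w\in W_0,\ \lambda\in\Lambda(w)). \tag{6}$$

In case (a) we have $w_\alpha\in w'+K\subseteq\Omega$, and (6) is vacuous because $W_0\subseteq\Omega$.

In case (b), (6) holds because $w'$ is interior to $M$. To prove (5), take any $v\notin\Omega$. Then $m(v)\ge0$, and $v_1=v+m(v)e$ is weakly infimal. Theorem 3.2 gives some $\lambda\in\Lambda(v_1)$, and by hypothesis $\lambda>\lambda(v_1)\ge\lambda(v)$ on $\Omega$. Thus every point outside $\Omega$ is excluded by an open half-space containing $\Omega$. Hence $\Omega$ is convex, and (5) follows since $\Omega$ is open and $M\subseteq\operatorname{cl}\Omega$.

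*Step 2.* We construct a continuous function $R>0$ on $W_0$ such that, for every $p\in P$ with $g(p)=0$, some $u\in X$ satisfies

$$\|u\|<R(w)\,\omega_x,\qquad g^\circ(p;u,w'-w)<0 . \tag{7}$$

Fix $\bar w\in W_0$. There is an $\varepsilon>0$ such that $\lambda(w'-w)>0$ for every $\varepsilon$-multiplier $\lambda$ at any $p\in E$ with $\|w-\bar w\|<\varepsilon$. Otherwise a weak\* cluster point would give $\lambda\in\Lambda(\bar w)$ with $\lambda(w'-\bar w)\le0$, contrary to (6).

Let $p$ be such a point with $g(p)=0$, and put $v=w'-w$. By Lemma 3.1(ii) there is a $u$ with

$$g^\circ(p;u,v)<-\varepsilon\|u\|/\omega_x .$$

Put $\bar R=1+\|w'-\bar w\|/\varepsilon$, so that $\|v\|\le\varepsilon\bar R$. If $\|u\|>\bar R\omega_x$, let $\kappa=\bar R\omega_x/\|u\|<1$. Then

$$g^\circ(p;\kappa u,v)\le\kappa\,g^\circ(p;u,v)+(1-\kappa)\|v\|<-\varepsilon\bar R+\|v\|\le0 .$$

So the second inequality in (7) can always be met with $\|u\|\le\bar R\omega_x$.

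Now take a partition of unity on $W_0$ subordinate to the balls $\|w-\bar w\|<\varepsilon$, and let $R$ be the corresponding convex combination of the constants $\bar R+1$. At each $w$, the number $R(w)$ exceeds the constant $\bar R$ of at least one ball containing $w$. This proves (7).

*Step 3.* The conditions (7) are convex in $u$. For fixed $u$ they persist near $p$, by the upper semicontinuity of $g^\circ$. At a point with $g<0$, choose $u=0$ and a neighbourhood on which $g<0$. A partition of unity on $P$ then gives a continuous map $u:P\to X$ which satisfies the first inequality of (7) everywhere and the second wherever $g(p)=0$.

Put $d(p)=(u(p),w'-w)$. Each $p^*\in P$ has a neighbourhood in $P$ and a number $\delta^*\in(0,\frac12]$ such that $g(p+\alpha d(p))<0$ for $p$ in that neighbourhood and $0<\alpha\le\delta^*$. If $g(p^*)<0$, this follows from continuity. If $g(p^*)=0$, it follows from $g\le0$ on $P$ and

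$$\limsup_{p\to p^*,\ \alpha\downarrow0}\frac{g(p+\alpha d(p))-g(p)}{\alpha}\le g^\circ(p^*;d(p^*))<0 .$$

Combine the numbers $\delta^*$ by a partition of unity. A convex combination does not exceed the largest number occurring in it, so we obtain a continuous $\delta:P\to(0,\frac12]$ with

$$p+\alpha d(p)\in E^\circ\qquad(0<\alpha\le\delta(p)). \tag{8}$$

*Step 4.* Let $a(p)$ and $a'$ be the first coordinates of $\Theta^{-1}(p+\delta(p)d(p))$ and $\Theta^{-1}(p')$. For $0\le\alpha\le\delta(p)$ put $H(p,\alpha)=x+\alpha u(p)$. For $\delta(p)\le\alpha\le1$ define $H(p,\alpha)$ by

$$\big(H(p,\alpha),w_\alpha\big)=\Theta\left(\frac{1-\alpha}{1-\delta(p)}\,a(p)+\frac{\alpha-\delta(p)}{1-\delta(p)}\,a',\ w_\alpha\right),$$

which is legitimate by (5). The two definitions agree at $\alpha=\delta(p)$, so $H$ is continuous. We have $H(p,0)=x$ and $H(p,1)=x'$. By (8) and Theorem 3.3, $(H(p,\alpha),w_\alpha)\in E$ for all $\alpha$.

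Since $\delta$ is continuous and positive, the first definition applies near each point $(p^*,0)$. Hence $H'(p^*)=u(p^*)$, and the family is regular with growth $\omega$. $\square$

The condition on the weight cannot be weakened.

THEOREM 4.3. *Let $\omega$ be a weight which is not admissible, and let $K=\mathbb R_+$. There is a $C^1$ function $\Phi:\mathbb R^2\to\mathbb R$ such that $\Lambda(w)=\emptyset$ for all $w$, but $\Phi$ is not regularly $K$-arcwise pseudoconnected. Thus the equivalence in Theorem* 4.2(b) *holds for all maps satisfying* (L) *if and only if $\omega$ is admissible.*

PROOF. Put $\varrho(t)=\int_0^td\tau/\omega(\tau)$ and $\ell=\lim_{t\to\infty}\varrho(t)<\infty$. The map $\Psi(x)=\varrho(\|x\|)x/\|x\|$, with $\Psi(0)=0$, is a $C^1$ diffeomorphism of the Euclidean plane onto the open disc of radius $\ell$. Its derivative is symmetric. The radial eigenvalue is $1/\omega_x$, and the tangential one is $\varrho(\|x\|)/\|x\|\ge1/\omega_x$. Let

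$$f(a_1,a_2)=a_2-8a_1^2/\ell,\qquad\Phi=f\circ\Psi .$$

Since $\|\nabla f\|\ge1$, we have $\omega_x\|\nabla\Phi(x)\|\ge1$. There is therefore no $\varepsilon$-multiplier with $\varepsilon<1$, and $\Lambda$ is everywhere empty.

At the points $x_\pm=\Psi^{-1}(\pm\ell/2,0)$ we have $\Phi=-2\ell$. Any arc joining them meets the line $x_1=0$, on which $\Phi>-\ell$. Hence no arc of the kind in Definition 4.1 joins $(x_+,-\ell)\in E$ to $(x_-,-3\ell/2)\in E^\circ$. $\square$

Asymptotic multipliers can be dispensed with under the following condition.

**(PS)** If there are $\varepsilon_n$-multipliers at $(x_n,w_n)\in E$, where $\varepsilon_n\to0$ and $(w_n)$ converges, then $(x_n)$ has a convergent subsequence.

This holds when $X$ is finite dimensional and all the sets $\{x:(x,w)\in E\}$ are bounded. Indeed, if $w_n\to w$ then $(x_n,w+e)\in E$ for large $n$.

COROLLARY 4.2. *Assume* (L), *and assume* (PS) *for some admissible weight.*

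(a) *Multipliers exist only at points $p\in E$ with $w$ weakly infimal if and only if $\Phi$ is regularly $K$-arcwise pseudoconnected.*

(b) *Every multiplier $\lambda$ at every $p\in E$ satisfies $\lambda(w)=\inf\lambda(M)$ if and only if $\Phi$ is regularly $K$-arcwise connected.*

PROOF. The "if" statements are contained in Theorem 4.1. Conversely, let $\lambda\in\Lambda(w)$ arise from $\lambda_n$ at $(x_n,w_n)$, and let $w'\in M$. Pass to a subsequence along which $\lambda_n(w'-w)\to\lambda(w'-w)$ and $x_n\to x$. Then $g(x,w)=0$.

By (2) and the upper semicontinuity of $g^\circ$, a weak\* cluster point $\tilde\lambda$ of this subsequence is a multiplier at $(x,w)$. It satisfies $\tilde\lambda(w'-w)=\lambda(w'-w)$. Thus $w\notin\Omega$ in case (a), and $\lambda(w'-w)\ge0$ in case (b). Theorem 4.2 now applies. $\square$

The arcs of Definition 4.1 end in $E^\circ$. They yield arcs between arbitrary points of $E$, with one exception.

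COROLLARY 4.3. *Let $\Phi$ be regularly $K$-arcwise connected and let $(x_0,w_0),(x_1,w_1)\in E$. Suppose that no nonzero $\lambda\in K^*$ attains its minimum over $M$ at both $w_0$ and $w_1$. Then $x_0$ and $x_1$ are joined by a continuous arc $h$ such that $h'(0+)$ exists and*

$$\big(h(\alpha),(1-\alpha)w_0+\alpha w_1\big)\in E\qquad(0\le\alpha\le1).$$

*In particular, suppose that $\Phi$ is also single-valued, and that $\lambda\circ\Phi$ has at most one minimizer for each nonzero $\lambda\in K^*$. Then $\Phi$ is $K$-arcwise connected on $X$ in the sense of* [12], *along arcs differentiable at $0$.*

PROOF. Let $w,w'\in\Omega$. For small $t>0$, Definition 4.1 shows that the segment from $w-te$ to $w'-te$ lies in $M$. Hence $\Omega$ is convex.

If $\bar w=(w_0+w_1)/2$ were not in $\Omega$, separation would give a nonzero $\lambda\in K^*$ with $\lambda(\bar w)\le\inf\lambda(M)$. This $\lambda$ would be minimal at both $w_0$ and $w_1$. So there is a point $(\bar x,\bar w)\in E^\circ$. Let $H$ be a regular family ending there, and put

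$$h(\alpha)=\begin{cases}H((x_0,w_0),2\alpha)&\text{if }\alpha\le\frac12,\\ H((x_1,w_1),2-2\alpha)&\text{if }\alpha\ge\frac12.\end{cases}$$

This arc has the required properties. For the last assertion, take $w_i=\Phi(x_i)$ if $x_0\ne x_1$, and use the constant arc if $x_0=x_1$. $\square$

REMARK 4.2. Consider locally Lipschitz single-valued maps which satisfy (PS) for an admissible weight and whose Lagrangians have at most one minimizer. Corollaries 4.2 and 4.3 show that, for these maps, the arcwise connectedness assumed in [12, Theorem 4.4] is necessary for all Clarke multipliers to be global.

Corollary 4.2 also complements [12, Example 4.3], which gives an arcwise connected map that is not invex in the sense of [17]. The invexity condition considered there implies at once that every multiplier at the given point is global. Hence, under the hypotheses of Corollary 4.2, a map which is invex at all points of $E$ is regularly $K$-arcwise connected.

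The next example applies Theorem 4.2 without compactness. The two that follow it concern hypothesis (L) and the exception in Corollary 4.3.

EXAMPLE 4.2. Let $\Phi$ be single-valued and $C^1$. Suppose that there are $c,\gamma>0$ such that

$$\|\lambda\circ\Phi'(x)\|^\gamma\ge c\,\big(\lambda(\Phi(x))-\inf\lambda(M)\big)$$

for all $x$ and all $\lambda\in K^*$ with $\lambda(e)=1$. Take $\omega=1$. By Remark 3.1, an $\varepsilon$-multiplier at $(x,w)$ satisfies $\lambda(w)\le\inf\lambda(M)+\varepsilon^\gamma/c$. The first condition of Theorem 4.2(b) follows, so $\Phi$ is regularly $K$-arcwise connected.

For $W=\mathbb R$ the assumption is a Polyak–Łojasiewicz inequality. Theorem 3.3 then shows that every nonempty strict sublevel set is homeomorphic to $X$. In [18, Proposition 1], the closed sublevel sets are shown to be connected when $X=\mathbb R^n$, $\gamma>1$ and the set of minimizers is bounded.

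EXAMPLE 4.3. The Lipschitz property cannot be replaced by Hölder continuity. Let $0<\gamma<1$, $K=\mathbb R_+$ and $\Phi(x)=x^2-|x|^\gamma$ on $\mathbb R$. Given $x_n\to0$ and $t_n\downarrow0$, put

$$L_n=\inf\{|\Phi'(x)|:0<|x|\le|x_n|+t_n\}.$$

Then $L_n\to\infty$. For large $n$, moving $x_n$ away from $0$ by $t_n/L_n$ lowers $\Phi$ by at least $t_n$. Thus $(0,-1)\in T_c(E,(0,0))$, and there is no $\varepsilon$-multiplier at $(0,0)$.

Multipliers therefore occur only at the two global minimizers, and $\Lambda(w)$ is nonempty only for $w=\min\Phi$. Condition (PS) also holds. However, every arc joining the two minimizers passes through $0$, where $\Phi=0>\min\Phi$. Hence $\Phi$ is not regularly $K$-arcwise pseudoconnected.

EXAMPLE 4.4. Let $S\subset\mathbb R^2$ be the closed topologist's sine curve. It is compact and connected, has connected complement, and is not path connected. Let $\zeta$ map $\mathbb C\setminus S$ conformally onto $\{|z|>1\}$, with $\zeta(\infty)=\infty$. The function $f=\log|\zeta|$, extended by zero on $S$, is continuous and coercive, and $\nabla f\neq0$ off $S$. Define

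$$\beta(t)=\int_0^t\frac{\tau\,d\tau}{1+\max_{f=\tau}\|\nabla f\|},\qquad\Phi=\beta\circ f .$$

Off $S$ we have $0<\|\nabla\Phi\|\le f$, so $\Phi$ is locally Lipschitz. It is coercive because $\nabla f$ is bounded on $\{f\ge1\}$. Its multipliers occur only on $S$, which is its set of minimizers.

By Corollary 4.2, $\Phi$ is regularly $\mathbb R_+$-arcwise connected. Yet two points in different path components of $S$ cannot be joined by an arc on which $\Phi\le0$. The exception in Corollary 4.3 therefore cannot be removed.
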